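# The Three-Halves Law of Random Delay: Goal-Oriented Sampling of Diffusions with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which property of a random delay limits the quality of remote decisions? We answer this question for the age-aware remote Markov decision process (AR-MDP) of Li, Wu, Lee and Sun with a continuous state. The source is a nondegenerate diffusion on a torus, finitely many actions control its drift, optimal actions tie transversally, and the delays $Y$ are i.i.d. with finite mean. For every such delay law and every sampling budget $f$, the minimum regret against continuous observation has order $\min\{1,f^{-2}+M_{3/2}\}$, where $M_{3/2}=(\mathbb E\min\{Y^{3/2},Y\})^{2/3}$. The constants depend only on the control problem. An explicit AR-MDP policy attains this order, and the converse covers samplers that watch the source continuously. Samplers that ignore the source, including the age-optimal one, are governed by the truncated second moment instead, and can rank two channels in the opposite order. For receiver-triggered sampling with vanishing delays that consist of a bounded bulk and a rare tail, we find the exact limiting regret. The tail acts as a price per sample, and when it dominates we obtain a formula for the sampling frequency threshold. We also determine the order of the regret for receiver-triggered sampling with preemption.

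## I. Introduction

Age of Information (AoI) measures how fresh a receiver's data are [2]. Its dependence on the channel is well understood. With i.i.d. delays $Y$ and one packet in service at a time, the minimum average age has order $(\mathbb EY^2)^{1/2}$, as follows from [3].

Li, Wu, Lee and Sun [1] argue that a channel should be judged by the decisions it supports. Their AR-MDP optimizes sampling and control jointly under random delay and a frequency constraint. For finite models they compute the optimum and show that it stops improving beyond a sampling frequency threshold. These quantities are outputs of algorithms, so their dependence on the delay law remains implicit. Continuous states, unbounded delays and preemption are left open in [1].

We determine this dependence for nondegenerate diffusions on a torus with finitely many actions and transversal ties. The relevant statistic is the moment of order $3/2$, truncated at the time scale of the source.

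The mechanism is as follows. To track the decision boundary with resolution $\varepsilon$, and so incur regret $\varepsilon^2$, one needs about $1/\varepsilon$ samples per unit time near that boundary. Each sample blocks the channel for a time $Y$. After time $u$ the source has moved about $\sqrt u$, possibly to the wrong side, so the blockage costs about $Y^{3/2}$. Minimizing $\varepsilon^2+\mathbb EY^{3/2}/\varepsilon$ gives $(\mathbb EY^{3/2})^{2/3}$. We prove that no policy improves on this balance by more than a constant factor.

## II. Related Work and Contributions

### A. Sampling over Random-Delay Channels

Sun et al. [3] found the age-optimal sampler. Signal-aware sampling for quadratic estimation was solved for the Wiener process in [4] and for the Ornstein–Uhlenbeck process in [5]. Etcibasi, Koksal and Ekici [6] show that scalar linear-quadratic control depends on higher moments of the inter-update time, assuming state-independent schedules and a fixed delay. The closest work is [1], whose protocol we adopt in continuous time.

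### B. Control with Limited Observations

Adaptive inspection of diffusions goes back at least to [7], [8]. The loss from holding actions on a fixed grid is studied in [9] for diffusions and in [10] for jump processes. These works have no random transmission delay.

We borrow three ideas. The zero-delay balance between $\varepsilon^2$ and $1/\varepsilon$ is the one behind the cube-root law for hysteresis [11]. Time steps that shrink near a hypersurface are used in [12] to simulate equations with discontinuous drift. Reduction to a local Brownian problem is familiar from small-cost asymptotics [13], [14].

### C. Contributions

All results assume the model of Section III.

- **Arbitrary delay laws.** Theorem 1 gives the order of the optimal regret, uniformly over delay laws and budgets. Theorem 2 does the same for source-oblivious samplers.
- **Exact asymptotics.** Under the small-delay condition (H), Theorem 3 gives the exact limit for receiver-triggered sampling. Corollary 2 gives the sampling frequency threshold when the tail dominates.
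- **Preemption.** Theorem 4 shows that, for receiver-triggered sampling, preemption replaces the moment by a function of the quantiles.

**Table I.** Order of the optimal regret, capped at 1. The moments $M_2,M_{3/2}$ are defined in (5), and $q(t)=\Pr(Y\le t)$.

| Policies | Regret | Result |
|---|---|---|
| Source-oblivious sampling | $f^{-1}+M_2$ | Theorem 2 |
| AR-MDP | $f^{-2}+M_{3/2}$ | Theorem 1 |
| Source-aware sampling, arbitrary controller | $f^{-2}+M_{3/2}$ | Theorem 1 |
| Receiver-triggered with preemption | $\inf_{t>0}\{(fq(t))^{-2}+t/q(t)\}$ | Theorem 4 |

### D. Notation

Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the source and the cost, and $\asymp$ denotes equality up to such constants. We write $x\wedge y=\min\{x,y\}$, $x^\pm=\max\{\pm x,0\}$ and $\mathbb E[Z;E]=\mathbb E[Z\mathbf 1_E]$.

## III. System Model and Problem Formulation

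The source evolves on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, from a fixed initial state, according to
$$dX_t=b(X_t,a_t)\,dt+\sigma(X_t)\,dW_t .$$
The action set $\mathcal A$ is finite, and the matrix $\sigma$ is smooth and invertible. The drift $b(\cdot,a)$ and the running cost $\mathcal C(\cdot,a)$ are $C^1$.

### A. Protocol and Policies

Sample $i$ is taken at $S_i$, with $S_0=0$, and is delivered at $D_i=S_i+Y_i$. The delays are i.i.d., nonnegative and of finite mean. They are independent of $W$ and of a random seed $\xi$. As in [1],
$$S_{i+1}=D_i+Z_i,\qquad Z_i\ge0,\qquad S_i\to\infty .$$

Let $\mathcal F_t$ be generated by $\xi$, all the delays, and $W$ up to time $t$. Including the delays is a device for the analysis. We use four classes of policies.

- **AR-MDP policies, $\Pi_{\rm AR}$.** The pair $(A_i,Z_i)$ is a function of $\xi$ and $(X_{S_j},Y_j)_{j\le i}$. The action $A_i$ is held on $[D_i,D_{i+1})$.
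- **Receiver-triggered policies, $\Pi_{\rm rt}$.** The wait $Z_i$ is chosen in the same way. The action $a_t$ is any function of $t$, $\xi$ and the packets delivered by time $t$.
- **General policies, $\Pi_{\rm gen}$.** The $S_i$ are stopping times, and $Y_i$ is independent of $(S_i,X_{S_i})$. On $[S_i,S_{i+1})$ the action follows an $\mathcal F_{S_i}$-measurable function of time, called the *plan*.
- **Source-oblivious policies, $\Pi_{\rm obl}$.** These are the general policies whose sampling times depend only on $\xi$ and the delays.

We have $\Pi_{\rm AR}\subset\Pi_{\rm rt}\subset\Pi_{\rm gen}$. The general class includes event-triggered samplers and controllers that draw inferences from silence. Zero-wait, constant-wait and age-optimal sampling are source-oblivious.

### B. Regret and the Decision Boundary

Let $\rho_0$ be the optimal average cost under continuous observation. The standard uniformly elliptic theory [15] gives $V\in C^2(\mathbb T^d)$ with
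$$\rho_0=\tfrac12\operatorname{tr}(\sigma\sigma^{\mathsf T}D^2V)+\min_aQ_a,\qquad Q_a=\mathcal C(\cdot,a)+b(\cdot,a)\cdot\nabla V .$$
The *gap* $\delta(x,a)=Q_a(x)-\min_{a'}Q_{a'}(x)$ is nonnegative and Lipschitz in $x$. Itô's formula for $V(X_t)$ shows that the regret of a policy is
$$R(\pi):=\limsup_{T\to\infty}\frac1T\mathbb E\int_0^T\mathcal C(X_t,a_t)\,dt-\rho_0=\limsup_{T\to\infty}\frac1T\mathbb E\int_0^T\delta(X_t,a_t)\,dt. \tag{1}$$
We call the integral of $\delta$ over a set of times the *loss* on that set. The sampling rate is $F(\pi)=\limsup_TT^{-1}\mathbb E\,\#\{i:S_i\le T\}$.

**Problem 1.** For $f\in(0,\infty]$ and each class $\Pi_\bullet$, determine
$$R_\bullet(f)=\inf\{R(\pi):\pi\in\Pi_\bullet,\ F(\pi)\le f\}.$$

Let $a^*(x)$ minimize $Q_a(x)$, with ties broken in a fixed order. The *decision boundary* $\Gamma$ is the set where the minimizer is not unique. Put $r(x)=\operatorname{dist}(x,\Gamma)$. We assume throughout:

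**(N)** The set $\Gamma$ is nonempty. At each $x\in\Gamma$, the gradients $\nabla Q_a(x)$ of the minimizing actions are affinely independent.

**Remark 1.** If $\Gamma$ is empty, a constant action is optimal. The gradient condition holds for a dense set of $C^1$ costs. Indeed, given any $C^1$ functions $(Q_a)$, solve the linear equation above for $(\rho_0,V)$ and set $\mathcal C(\cdot,a)=Q_a-b(\cdot,a)\cdot\nabla V$. This map onto the $C^1$ costs is continuous by Schauder estimates. By Sard's theorem, smooth $Q_a$ satisfy the condition after adding almost any constants.

Let $\gamma(x)$ be the third smallest of the numbers $\delta(x,a)$, with $\gamma=\infty$ if $|\mathcal A|=2$. By (N), differences of tied functions $Q_a$ can be used as local coordinates. A finite cover of $\Gamma$ then gives
$$\operatorname{vol}\{r\le h\}\asymp h\quad(0<h\le1),\qquad \operatorname{vol}\{r\le h,\ \gamma\le\eta\}\le Ch\eta\quad(h\le\eta,\ \eta\text{ small}). \tag{2}$$
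The same coordinates show that no action is optimal everywhere.

### C. Three Basic Estimates

The following statements hold for any progressively measurable action process and any finite stopping time $S$. We use the standard moment bound
$$\mathbb E\Big[\sup_{v\le u}|X_{S+v}-X_S|^k\,\Big|\,\mathcal F_S\Big]\le C_ku^{k/2},\qquad u\le1. \tag{3}$$
Let $p_t$ be the density of $X_t$. Let $p$ be the invariant density under the feedback $a^*$.

**Lemma 1 (Densities).**

(i) Fix $u_0>0$. For $\mathcal F_S$-measurable $u\ge u_0$, the conditional density of $X_{S+u}$ given $\mathcal F_S$ lies in $[c,C]$ and has Hölder norm at most $C$. These constants depend on $u_0$.

(ii) The upper long-run average of $\|p_t-p\|_\infty$ tends to zero as $R(\pi)\to0$, uniformly over policies. The same holds for averages along any uniform time grid of mesh at most 1, uniformly in the mesh.

**Lemma 2 (Loss without new information).** Let $u>0$ and the action $a$ be $\mathcal F_S$-measurable, and put $r=r(X_S)$.

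(i) $\mathbb E[\delta(X_{S+u},a^*(X_S))\mid\mathcal F_S]\le C\min\{\sqrt{u\wedge1},\,u^5/r^9\}$.

(ii) If $r^2\le u$, then $\mathbb E[\delta(X_{S+u},a)\mid\mathcal F_S]\ge c\sqrt{u\wedge1}$.

**Lemma 3 (Counting samples).** Let $0<\tau\le w^2$, with $w$ below a small constant. Suppose stopping times $T_j$ satisfy
$$T_{j+1}-T_j\ge\tau\big(1+r(X_{T_j})/w\big)^{3/2}. \tag{4}$$
Then their upper long-run rate is at most $Cw/\tau$.

*Proof of Lemmas 1–3.* See Appendix A. ∎

## IV. Optimal Sampling for Arbitrary Delay Laws: The Three-Halves Moment

Define
$$\ell(y)=y\sqrt{y\wedge1},\qquad M_{3/2}=(\mathbb E\,\ell(Y))^{2/3},\qquad M_2=(\mathbb E[Y(Y\wedge1)])^{1/2}. \tag{5}$$
When $Y\le1$, these are the $L^{3/2}$ and $L^2$ norms of the delay.

### A. Goal-Oriented Sampling

**Theorem 1.** Under (N), for every delay law of finite mean and every $f\in(0,\infty]$,
$$c\min\{1,f^{-2}+M_{3/2}\}\le R_{\rm gen}(f)\le R_{\rm AR}(f)\le C\min\{1,f^{-2}+M_{3/2}\}.$$
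When $f^{-2}+M_{3/2}$ is small and positive, the upper bound is attained by
$$A_i=a^*(X_{S_i}),\qquad Z_i=\varepsilon^2\big(1+r(X_{S_i})/\varepsilon\big)^{3/2}, \tag{6}$$
with $\varepsilon=\max\{C/f,\ M_{3/2}^{1/2}\}$.

The converse rests on two opposing facts. Samples near $\Gamma$ are necessary, and each one blocks the channel at a costly moment. Given $\varepsilon$, let $F_\kappa(\pi)$ be the upper long-run rate of samples with $r(X_{S_i})\le\kappa\varepsilon$.

**Lemma 4.** There are constants $\kappa_0,\varepsilon_0,c>0$ such that, for all $\pi\in\Pi_{\rm gen}$, $\varepsilon\le\varepsilon_0$ and $\kappa>0$,
$$R(\pi)/\varepsilon^2+\varepsilon F_{\kappa_0}(\pi)\ge c, \tag{7}$$
$$R(\pi)\ge c\,F_\kappa(\pi)\,\mathbb E\big(\ell(Y)-\kappa^3\varepsilon^3\big)^+. \tag{8}$$

*Proof of Lemma 4 and Theorem 1.* See Appendix B. ∎

### B. Freshness-Oriented Sampling

**Theorem 2.** Under (N), for every delay law of finite mean and every $f\in(0,\infty]$,
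$$R_{\rm obl}(f)\asymp\min\{1,f^{-1}+M_2\}.$$

*Proof.* See Appendix C. ∎

The lower bound applies to the age-optimal sampler, whatever controller is paired with it.

**Corollary 1 (Reversal of channel rankings).** Fix $3/2<\alpha<2$ and $\alpha/2<\lambda<1$. Let $f=\infty$ and $y_0\to0$. Channel 1 has a Pareto delay with tail $(y_0/y)^\alpha$, capped at 1. Channel 2 has the constant delay $y_0^\lambda$. Then Channel 1 is better by an unbounded factor for $\Pi_{\rm AR}$, and Channel 2 is better by an unbounded factor for $\Pi_{\rm obl}$.

*Proof.* For Channel 1, $M_{3/2}$ has order $y_0$ and $M_2$ has order $y_0^{\alpha/2}$. For Channel 2 both equal $y_0^\lambda$. Apply Theorems 1 and 2. ∎

## V. Exact Asymptotics: The Delay Tail as a Sampling Price

We now let the law of $Y$ depend on a parameter $\varepsilon\to0$ and assume the following.

**(H)** The rescaled delay $Y/\varepsilon^2$ converges in law to some $\hat Y$, and $\hat Y<\bar y$ almost surely for a constant $\bar y$. Moreover, for some $m\in[0,\infty)$ and every $\eta>0$,
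$$\varepsilon^{-3}\,\mathbb E[\ell(Y);Y>\bar y\varepsilon^2]\to m,\qquad \varepsilon^{-3}\,\mathbb E[Y;Y>\eta]\to0 .$$

Thus $\hat Y$ is the bulk of the delay, and $m$ is the part of the $3/2$ moment carried by rare long delays. The last condition says that delays comparable to the time scale of the source are negligible. A bounded delay of fixed shape, $Y=\varepsilon^2\hat Y$, satisfies (H) with $m=0$.

### A. A One-Dimensional Cell Problem

A decision maker tracks the sign of a standard Brownian motion $B$. A decision $e\in\{\pm1\}$ costs $(-eB_u)^+$ per unit time. Samples are receiver-triggered, have delay $\hat Y$, and cost $\vartheta>0$ each.

Let $G$ be standard normal and independent of $\hat Y$. The expected loss rate from following a sample of value $x$ and age $u$ is $\psi(x,u)=\mathbb E(\sqrt u\,G-|x|)^+$. Suppose the channel is idle, the last sample has value $x$ and age $y$, time $l$ remains, and at most $n$ more samples are allowed. The optimal cost satisfies
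$$v_0(x,y,l)=\int_0^l\psi(x,y+u)\,du,$$
$$v_{n+1}(x,y,l)=v_0(x,y,l)\wedge\min_{0\le z\le l}\Big\{\vartheta+\mathbb E\Big[\int_0^{(z+\hat Y)\wedge l}\psi(x,y+u)\,du+v_n\big(x+\sqrt{y+z}\,G,\ \hat Y,\ (l-z-\hat Y)^+\big)\Big]\Big\}. \tag{9}$$
The sequence $v_n$ decreases. Set
$$J_L(x;\vartheta)=\lim_{n\to\infty}v_n(x,\bar y,L),\qquad \Lambda_L(\vartheta)=\frac1L\int_{\mathbb R}J_L(x;\vartheta)\,dx .$$

### B. The Limiting Trade-Off

At almost every point of $\Gamma$, with respect to the surface measure $\mathcal H^{d-1}$, exactly two actions tie. Let $g$ be the difference of their functions $Q_a$, and define
$$s=|\sigma^{\mathsf T}\nabla g|,\qquad d\nu=\frac{p\,s}{|\nabla g|}\,d\mathcal H^{d-1},\qquad \beta=\frac13\sqrt{\frac2\pi}.$$
By (N), $s$ is bounded above and away from zero.

**Theorem 3.** Assume (N) and (H). For every $\vartheta>0$, the limit $\Lambda(\vartheta)=\lim_{L\to\infty}\Lambda_L(\vartheta)$ exists and depends only on $\vartheta$ and the law of $\hat Y$. Put
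$$\Psi(\theta)=\int_\Gamma s\,\Lambda\Big(\frac\theta s+\beta m\Big)\,d\nu .$$
Then, for every $\varphi\in(0,\infty)$,
$$\lim_{\varepsilon\to0}\frac{R_{\rm AR}(\varphi/\varepsilon)}{\varepsilon^2}=\lim_{\varepsilon\to0}\frac{R_{\rm rt}(\varphi/\varepsilon)}{\varepsilon^2}=\sup_{\theta>0}\{\Psi(\theta)-\theta\varphi\}. \tag{10}$$
If $m>0$, both $R_{\rm AR}(\infty)/\varepsilon^2$ and $R_{\rm rt}(\infty)/\varepsilon^2$ tend to $\Psi(0)$.

*Proof.* See Appendix D. ∎

The source enters (10) only through $s$ and $\nu$, and the tail of the delay enters only through $m$. Equality of the two limits shows that the holding-action assumption of [1] loses nothing to leading order in this regime.

### C. The Sampling Frequency Threshold

**Corollary 2.** Assume (N). Consider delay laws with $0<M_{3/2}\to0$, with $Y/M_{3/2}\to0$ in probability, and with $\mathbb E[Y;Y>\eta]=o(M_{3/2}^{3/2})$ for every $\eta>0$. There is a universal constant $\Lambda_0>0$ such that
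$$R_{\rm AR}(\infty)\sim\Lambda_0\,\beta^{2/3}\Big(\int_\Gamma s\,d\nu\Big)M_{3/2}.$$
Define
$$f^{\rm T}=\frac{2\Lambda_0\,\nu(\Gamma)}{3\,\big(\beta\,\mathbb E\,\ell(Y)\big)^{1/3}}.$$
For fixed $k>0$, the ratio $R_{\rm AR}(kf^{\rm T})/R_{\rm AR}(\infty)$ tends to 1 if $k\ge1$, and to a limit greater than 1 if $k<1$.

*Proof.* Condition (H) holds with $\varepsilon^2=M_{3/2}$, $\hat Y=0$ and $m=1$. Appendix D-F shows that $\Lambda(\vartheta)=\Lambda_0\vartheta^{2/3}$ when $\hat Y=0$. Hence $\Psi(\theta)=\Lambda_0\int s(\theta/s+\beta)^{2/3}d\nu$, and Theorem 1 forces $\Lambda_0>0$. Since $\Psi$ is concave, the supremum in (10) equals $\Psi(0)$ exactly when $\varphi\ge\Psi'(0)=\frac23\Lambda_0\beta^{-1/3}\nu(\Gamma)$. ∎

**Example 1.** Take a two-point delay, as in the experiments of [1]. Let it equal $y_1$ with probability $\zeta$ and $y_0$ otherwise. If $y_1\to0$, $\zeta\to0$ and $y_0=o(\zeta^{2/3}y_1)$, then Corollary 2 applies. The threshold is asymptotically proportional to $\zeta^{-1/3}y_1^{-1/2}$, however fast the typical packet is.

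## VI. Optimal Sampling with Preemption

Now let a new packet replace the one in service. Every packet has an independent delay and counts toward the rate. At time zero and at each delivery, the decision maker fixes a sequence of sending times, which is followed until the next delivery. The action is any function of time, the seed and the delivered packets. Let $R_{\rm pre}(f)$ be the optimal regret, and let $q(t)=\Pr(Y\le t)$.

**Theorem 4.** Under (N), for every delay law of finite mean and every $f\in(0,\infty]$,
$$R_{\rm pre}(f)\asymp\min\Big\{1,\ \inf_{t>0,\ q(t)>0}\Big[\frac1{(fq(t))^2}+\frac t{q(t)}\Big]\Big\}. \tag{11}$$

*Proof.* See Appendix E. ∎

In particular, $R_{\rm pre}(f)\le C(f^{-2}+\operatorname{median}Y)$. The $3/2$ moment in Theorem 1 is therefore caused by the inability to cancel a packet. The quantity $\inf_tt/q(t)$ is known from the theory of optimal restarts [16].

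## VII. Conclusion and Future Directions

For the diffusions considered here, the truncated $3/2$ moment of the delay determines the order of the decision regret, while the truncated second moment determines what source-oblivious sampling can achieve.

Three questions remain open. Theorem 3 does not give the exact constant for source-aware samplers, for an unbounded bulk $\hat Y$, or for tails that reach the time scale of the source, although Theorem 1 gives the order in all these cases. The constant $\Lambda_0$ is defined through (9), and we have no closed form for it. Finally, our proofs do not cover noncompact state spaces or action-dependent noise.

## Appendix A: Proof of Lemmas 1–3

### A. Lemma 1

Condition on $\mathcal F_S$. By Itô's formula, the marginal laws of $X_{S+u}$ solve a Fokker–Planck equation. Its diffusion matrix $\sigma\sigma^{\mathsf T}$ is smooth and uniformly elliptic. Its drift is the conditional mean of $b$ given the current state, which is bounded and measurable.

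We use the following known facts about such equations. Probability solutions have densities that are Sobolev weak solutions for positive times [17, Ch. 6]. Nonnegative weak solutions satisfy the parabolic Harnack inequality and interior Hölder estimates, with constants depending only on the coefficient bounds and the distance from the initial time [18]. Since the torus is compact and the mass is 1, part (i) follows.

For (ii), fix $T_0\ge1$ and put $e_t=\mathbb E\int_{t-T_0}^t\mathbf 1\{a_u\ne a^*(X_u)\}\,du$. By Girsanov's theorem, changing the drift on $[t-T_0,t]$ to the optimal one has relative entropy at most $Ce_t$. By (i), the optimally controlled diffusion satisfies Doeblin's condition. Pinsker's inequality therefore gives
$$\|p_t-p\|_1\le C\big(\sqrt{e_t}+e^{-cT_0}\big).$$
Both densities are uniformly Hölder, so $\|p_t-p\|_\infty\le C\|p_t-p\|_1^{\alpha_0}$ for some $\alpha_0\in(0,1)$.

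Let $\omega_0(\eta)$ be the volume of the set where the second smallest gap is at most $\eta$. It tends to zero with $\eta$ because $\Gamma$ is null. By (i) and Markov's inequality, the upper average of $e_t$, over time or over a grid, is at most $CT_0(\omega_0(\eta)+R(\pi)/\eta)$. Apply Jensen's inequality, and let $R(\pi)\to0$, then $\eta\to0$, then $T_0\to\infty$. ∎

### B. Lemma 2

The action $a^*$ is constant on the open ball of radius $r$ about $X_S$. Hence the gap in (i) is at most $C|X_{S+u}-X_S|\,\mathbf 1\{|X_{S+u}-X_S|\ge r\}$. For $u\le1$, use (3) with $k=1$ and $k=10$. For $u>1$, use the boundedness of $\delta$ and $r$.

For (ii), let $x_0\in\Gamma$ be nearest to $X_S$. Choose $a'\ne a$ optimal at $x_0$, and put $g=Q_a-Q_{a'}$. Then $\delta(\cdot,a)\ge g^+$ and $g(x_0)\ge0$. By (N) and compactness, $g(x_0)+|\nabla g(x_0)|\ge c_1>0$. As $u\to0$, uniformly in conditional $L^1$,
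$$g(X_{S+u})=g(x_0)+\nabla g(x_0)\cdot\big(X_S-x_0+\sigma(X_S)(W_{S+u}-W_S)\big)+o(\sqrt u).$$
With probability bounded below, the Gaussian term is at least $2|\nabla g(x_0)|\sqrt u$. Since $|X_S-x_0|\le\sqrt u$, the main expression is then at least $c_1\sqrt u$. This proves (ii) for $u$ below some $u_0$.

For $u\ge u_0$, Lemma 1(i) gives the lower bound $c\min_a\int\delta(x,a)\,dx$. This is positive because no action is optimal everywhere. ∎

### C. Lemma 3

Put $z(r)=\tau(1+r/w)^{3/2}$. Then $\sqrt{z(r)}\le w+r$, and $z\le1$ on the torus when $w$ is small. Write $r_j=r(X_{T_j})$. For each $u\le z(r_j)$, (3) shows that $w+r(X_{T_j+u})\le C(w+r_j)$ with conditional probability at least $1/2$. Thus
$$\mathbb E\Big[\int_{T_j}^{T_j+z(r_j)}\frac{dt}{z(r(X_t))}\,\Big|\,\mathcal F_{T_j}\Big]\ge c .$$
These intervals are disjoint. Summing over $j$ and using Lemma 1(i) bounds the rate by $C\int dx/z(r(x))$. By (2), this is at most $Cw/\tau$. ∎

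## Appendix B: Proof of Lemma 4 and Theorem 1

### A. Proof of (7)

Fix $t\ge1$ and let $i$ be the last index with $S_i\le t$. Let $\tilde a$ be the plan of sample $i$, which is $\mathcal F_t$-measurable. Let $\tilde X$ start from $X_t$ and be driven by $\tilde a$ and the same noise. Then $(\tilde X,\tilde a)$ agrees with $(X,a)$ until the next sample. Put
$$\tilde I=\int_{t+\varepsilon^2}^{t+2\varepsilon^2}\delta(\tilde X_u,\tilde a_u)\,du .$$

On $E_t=\{r(X_t)\le\varepsilon\}$, Lemma 2(ii) gives $\mathbb E[\tilde I\mid\mathcal F_t]\ge c\varepsilon^3$. Replacing $\tilde X_u$ by $X_t$ makes the integral $\mathcal F_t$-measurable and changes it by at most $C\varepsilon^2\sup_u|\tilde X_u-X_t|$. So its conditional variance is at most $C\varepsilon^6$.

The Paley–Zygmund inequality and (3) now give constants $c_2,c_3,\kappa_0$ such that, on $E_t$,
$$\Pr\Big(\tilde I\ge c_3\varepsilon^3,\ \sup_{t\le u\le t+2\varepsilon^2}r(\tilde X_u)\le\kappa_0\varepsilon\,\Big|\,\mathcal F_t\Big)\ge c_2. \tag{12}$$
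On this event, either there is no sample in $(t,t+2\varepsilon^2]$ and the true loss there is at least $c_3\varepsilon^3$, or the first such sample lies within $\kappa_0\varepsilon$ of $\Gamma$.

By Lemma 1(i) and (2), $\Pr(E_t)\ge c\varepsilon$. Averaging over $t$ gives $c\varepsilon\le CR(\pi)/\varepsilon+2\varepsilon^2F_{\kappa_0}(\pi)$, which is (7).

### B. Proof of (8)

Suppose $r(X_{S_i})\le\kappa\varepsilon$, and fix $y_*<\infty$. During $[S_i,D_i)$ the action is $\mathcal F_{S_i}$-measurable. By Lemma 2(ii), the conditional expected loss on $[S_i,S_i+Y_i\wedge y_*)$ is at least
$$c\int_0^{Y_i\wedge y_*}\mathbf 1\{u\ge\kappa^2\varepsilon^2\}\sqrt{u\wedge1}\,du\ \ge\ \tfrac23c\,\big(\ell(Y_i\wedge y_*)-\kappa^3\varepsilon^3\big)^+ .$$
The service intervals are disjoint, and $Y_i$ is independent of $(S_i,X_{S_i})$. Sum over such samples with $S_i\le T$ and compare with the loss on $[0,T+y_*]$. Letting $T\to\infty$ and then $y_*\to\infty$ gives (8).

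### C. Converse in Theorem 1

Let $c$ be the constant in (7). If $f<\infty$, take $\varepsilon=\min\{\varepsilon_0,c/(2f)\}$. Then (7) gives $R(\pi)\ge c\varepsilon^2/2$, which has order $\min\{1,f^{-2}\}$.

If $M_{3/2}>0$, take instead $\varepsilon^3=\min\{\varepsilon_0^3,\ \mathbb E\ell(Y)/(2\kappa_0^3)\}$. By (7), either $R(\pi)\ge c\varepsilon^2/2$ or $F_{\kappa_0}(\pi)\ge c/(2\varepsilon)$. In the second case (8) bounds $R(\pi)$ below by a constant times $\varepsilon^2$. Since $\varepsilon^2\asymp\min\{1,M_{3/2}\}$, the converse follows.

### D. Achievability in Theorem 1

By Lemma 3 with $w=\varepsilon$ and $\tau=\varepsilon^2$, policy (6) has rate at most $C/\varepsilon$. Put $r_i=r(X_{S_i})$ and $T_i=Y_i+Z_i+Y_{i+1}$. By Lemma 2(i), the conditional expected loss on $[D_i,D_{i+1})$ is at most $C\min\{\ell(T_i),T_i^6/r_i^9\}$.

If $Y_i+Y_{i+1}\le Z_i$, this is at most $C\varepsilon^3$: use the first term when $r_i\le\varepsilon$ and the second otherwise. If $Y_i+Y_{i+1}>Z_i$, it is at most $C(\ell(Y_i)+\ell(Y_{i+1}))$. Both delays are independent of $S_i$, so
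$$R(\pi)\le C\big(\varepsilon^3+\mathbb E\ell(Y)\big)/\varepsilon,\qquad F(\pi)\le C/\varepsilon. \tag{13}$$
The stated choice of $\varepsilon$ gives the upper bound. If that choice is zero, let $\varepsilon\to0$. If it is too large for Lemma 3, any feasible policy suffices because $\delta$ is bounded. ∎

## Appendix C: Proof of Theorem 2

Put $\eta=\min\{1,\max\{1/f,M_2\}\}$. We may assume $\eta>0$, since the case $\eta=0$ follows from the upper bound below with waits tending to zero.

*Converse.* The sampling times are $\mathcal F_0$-measurable. For $t\ge2$, let $u_t$ be the time since the last sample, capped at 1. The action $a_t$ is $\mathcal F_{t-u_t}$-measurable. By Lemma 1(i) and (2),
$$\Pr\big(r(X_{t-u_t})\le\sqrt{u_t}\mid\mathcal F_0\big)\ge c\sqrt{u_t}.$$
Lemma 2(ii) then gives $\mathbb E\,\delta(X_t,a_t)\ge c\,\mathbb Eu_t$.

Each sample contributes at most $\eta^2/2$ to $\int(\eta-u_t)^+dt$. Each service interval contributes at least $Y_i(Y_i\wedge1)/2$ to $\int u_t\,dt$. Truncating the delays as in the proof of (8), we obtain
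$$R(\pi)\ge c\max\big\{\eta-\eta^2F(\pi)/2,\ F(\pi)M_2^2/2\big\}.$$
If $F(\pi)\le1/\eta$, the first term is at least $\eta/2$. Otherwise $\eta>1/f$, so $\eta\le M_2$ and the second term is at least $\eta/2$.

*Achievability.* The case $\eta=1$ is trivial. Otherwise use $Z_i=\eta$ and $A_i=a^*(X_{S_i})$, so that the rate is at most $1/\eta\le f$. Condition on $\mathcal F_0$ and integrate Lemma 2(i) using Lemma 1(i) and (2). At any time $t\ge2$ with age $\Delta$, the expected gap is at most $C(\Delta\wedge1)$. The integral of this bound over an epoch has mean at most $C(\eta^2+M_2^2)$. Hence the regret is at most $C\eta$. ∎

## Appendix D: Proof of Theorem 3

Fix $\theta\ge0$ with $\theta+m>0$. Put $\vartheta=\theta/s+\beta m$ and
$$G^\bullet_\varepsilon(\theta)=\varepsilon^{-2}\inf_{\pi\in\Pi_\bullet}\{R(\pi)+\theta\varepsilon^3F(\pi)\},\qquad I_L=\int_\Gamma s\,\Lambda_L(\vartheta)\,d\nu ,$$
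where the rate term is omitted if $\theta=0$. We prove that, for large $L$,
$$I_L-CL^{-1/4}\le\liminf_{\varepsilon\to0}G^{\rm rt}_\varepsilon(\theta)\le\limsup_{\varepsilon\to0}G^{\rm AR}_\varepsilon(\theta)\le I_L+CL^{-1/4}. \tag{14}$$

In this appendix $C$ may depend on $\theta,m,\bar y$. It depends on the auxiliary parameters $L,n,H,K,\eta$ only where subscripts say so. The symbols $o$ and $O$ refer to $\varepsilon\to0$ with these parameters fixed.

### A. Properties of the Cell Problem

Induction in (9) gives three properties for $l\le L$.

- The function $v_n$ and the expression in braces are $L$-Lipschitz in $x$.
- They are bounded and uniformly continuous when $y$ and $\vartheta$ are bounded. They converge uniformly there when the delay law converges weakly.
- The function $v_n$ is even in $x$, and is nondecreasing and concave in $\vartheta$.

In particular, $J_L$ is continuous on $\mathbb R\times(0,\infty)$.

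The value $v_n$ remains a lower bound if each sample reveals the whole past of a larger system, provided the later increments of $B$ and the later delays are independent of that past. Indeed, given a sample of value $x$ and age $u$, a decision $e$ has expected loss rate
$$\psi(x,u)+(-ex)^+, \tag{15}$$
and backward induction applies unchanged.

We also need
$$\sup_xJ_L(x;\vartheta)\le C(1+\vartheta)L^{3/4}. \tag{16}$$
To prove it, sample at the positive multiples of $h=L^{1/4}\ge\bar y$. The $j$th sample has density at most $(jh)^{-1/2}$ and is used at ages up to $2h$. Since $\int\psi(x,u)\,dx=u/2$, its expected loss is at most $2h^2(jh)^{-1/2}$. Sum over $j\le L/h$, and add the initial loss $Ch^{3/2}$ and the price $\vartheta L/h$.

### B. Linearization

Let $U=\{x:\gamma(x)>\eta,\ r(x)\le H\varepsilon\}$. For $x\in U$, let $a_1=a^*(x)$ and let $a_2$ be the second best action. Put
$$g=Q_{a_2}-Q_{a_1},\qquad s=|\sigma^{\mathsf T}\nabla g|(x),\qquad \chi=g(x)/(\varepsilon s).$$
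For small $\varepsilon$ we have $\chi\asymp r(x)/\varepsilon$. On a ball of radius $c\eta$ about $x$,
$$\delta(\cdot,a_1)=g^-,\qquad\delta(\cdot,a_2)=g^+,\qquad\delta(\cdot,a)\ge|g|\ \text{ for every other }a. \tag{17}$$

Let $\Phi(\chi,s)\ge0$ be continuous and even in $\chi$. By the coarea formula, every limit point of $\varepsilon^{-1}\int_U\Phi(\chi,s)\,p\,dx$ lies between
$$\int_{\Gamma\cap\{\gamma>\eta\}}\int_{|\chi|\le cH}\Phi\,d\chi\,d\nu\qquad\text{and}\qquad\int_\Gamma\int_{|\chi|\le CH}\Phi\,d\chi\,d\nu. \tag{18}$$

Suppose $X_t=x\in U$. Let *cell time* $u\in[-\bar y,L]$ correspond to real time $t_u=t+(\bar y+u)\varepsilon^2$. Define
$$\tilde B_u=\frac{g(X_{t_u})}{\varepsilon s},\qquad B_u=\chi+\frac{\nabla g(x)\cdot\sigma(x)(W_{t_u}-W_t)}{\varepsilon s}.$$
Then $B$ is a standard Brownian motion started from $\chi$ at cell time $-\bar y$. By (3) and the uniform continuity of $\nabla g$,
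$$\mathbb E\big[\sup_u|\tilde B_u-B_u|\ \big|\ \mathcal F_t\big]=o(1), \tag{19}$$
uniformly in $x$ and the policy. The source leaves the ball in (17) during this window with probability $O(\varepsilon^{10})$.

### C. The Cost of a Long Packet

Call a packet *long* if $Y_i>\bar y\varepsilon^2$. By (H) and Hölder's inequality,
$$\Pr(\text{long})=o(1),\qquad\mathbb E[Y;\text{long}]=o(\varepsilon^2),\qquad\mathbb E[\sqrt Y;\text{long}]=o(\varepsilon). \tag{20}$$

Let $S$ be a sampling time in the window above, and put $d_S=|X_S-x|+r(x)$. Expand $g(X_{S+u})$ as in the proof of Lemma 2 and use (17). For $u\le1$ and any $\mathcal F_S$-measurable action $a$,
$$\mathbb E[\delta(X_{S+u},a)\mid\mathcal F_S]\ge s\sqrt{u/(2\pi)}-C_\eta d_S-\omega(u+d_S)\sqrt u . \tag{21}$$
Here $\omega$ depends on $\eta$, is bounded and nondecreasing, and satisfies $\omega(0+)=0$. If $a\in\{a_1,a_2\}$, the reverse inequality holds with the signs of the error terms changed.

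Integrate (21) over the service interval when $\bar y\varepsilon^2<Y_i\le\eta'$, for a small $\eta'>0$. Then average over $Y_i$, which is independent of the history before this packet. Note that
$$\int_0^y\sqrt{u/(2\pi)}\,du=\beta y^{3/2}.$$
Delays above $\eta'$ contribute $o(\varepsilon^3)$ by (H). The supremum of $d_S$ over the window has mean $O(\varepsilon)$, so (20) controls the first error term. The second is controlled by letting $\eta'\to0$ after $\varepsilon\to0$.

Now let $N$ be the number of samples in cell time $[0,L]$. Among the first $N\wedge n$ of them, the expected total loss during the service of the long ones is at least
$$\varepsilon^3\big(\beta ms\,\mathbb E[N\wedge n]+o(1)\big). \tag{22}$$
The same expression is an upper bound if the actions applied belong to $\{a_1,a_2\}$. The lower bound still holds if we count only packets with $Y_i\le1$ and replace $\delta$ by $(\delta-K\varepsilon)^+$, by (H) and (20).

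### D. Converse in (14)

By (13), it suffices to consider $\pi\in\Pi_{\rm rt}$ with $R(\pi)+\theta\varepsilon^3F(\pi)\le C\varepsilon^2$. For each $t$, define
$$\mathcal W_t=\int_{t_0}^{t_L}(\delta\wedge K\varepsilon)\,du+\sum_{i:\,t_0<S_i\le t_L}\Big[\theta\varepsilon^3+\mathbf 1\{\bar y\varepsilon^2<Y_i\le1\}\int_{S_i}^{D_i}(\delta-K\varepsilon)^+du\Big],$$
where $\delta=\delta(X_u,a_u)$. Splitting $\delta$ at height $K\varepsilon$ prevents double counting. Hence the upper time average of $\mathbb E\mathcal W_t$ is at most $L\varepsilon^2(R(\pi)+\theta\varepsilon^3F(\pi))$.

Let $\mathcal G_t$ be generated by $\xi$, the noise up to $t$, and the delays of the packets sent by $t$. Under a receiver-triggered policy, the next sampling time after $t$ is $\mathcal G_t$-measurable. Call $t$ *good* if that time exceeds $t_0=t+\bar y\varepsilon^2$, and *bad* otherwise.

*Good times.* Condition on $\mathcal G_t$, with $t$ good and $X_t\in U$. Put $e=-1$ when the action is $a_2$ and $e=+1$ otherwise. This is a policy for the cell problem started from $(\chi,\bar y,L)$, with delay $Y/\varepsilon^2$ and with the extra information allowed in Part A. By (17), (19) and (22),
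$$\varepsilon^{-3}\mathbb E[\mathcal W_t\mid\mathcal G_t]\ge s\,\mathbb E\Big[\int_0^L(-e_uB_u)^+du+\vartheta(N\wedge n)\,\Big|\,\mathcal G_t\Big]-\frac{C_{L,H}}K-o(1).$$
If $\vartheta\,\mathbb E[N\wedge n\mid\mathcal G_t]$ exceeds the bound in (16), the expectation on the right is at least $J_L$. Otherwise $\Pr(N\ge n\mid\mathcal G_t)\le C_L/n$. Stopping the sampler after $n$ samples then adds at most $C_{L,H}/\sqrt n$ to the cell loss, by the Cauchy–Schwarz inequality. Part A and $v_n\ge J_L$ give, in both cases,
$$\varepsilon^{-3}\mathbb E[\mathcal W_t\mid\mathcal G_t]\ge sJ_L(\chi;\vartheta)-C_{L,H}\big(K^{-1}+n^{-1/2}\big)-o(1). \tag{23}$$

*Bad times.* Suppose $t$ is bad and $X_t\in U$. With conditional probability at least $1/2$, the next sample lies within $\kappa\varepsilon$ of $\Gamma$, where $\kappa=H+C$. So the upper time average of $\Pr(t\text{ bad},X_t\in U)$ is at most $2\bar y\varepsilon^2F_\kappa(\pi)$.

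For small $\varepsilon$ we have $F_\kappa(\pi)\le C/\varepsilon$, with $C$ independent of $\kappa$. If $\theta>0$, this follows from the bound on $F(\pi)$. If $m>0$, it follows from (8), because $\mathbb E(\ell(Y)-\kappa^3\varepsilon^3)^+\ge(m-o(1))\varepsilon^3$. By (16), discarding the bad times lowers the average of $\mathbb E[\mathbf 1_U\,sJ_L]$ by at most $C\varepsilon L^{3/4}$.

Finally, average (23) over $t$. Since $U$ has volume $O(\varepsilon)$, Lemma 1(ii) lets us replace $p_t$ by $p$ at a cost of $o(\varepsilon)$. Apply (18). Let $\varepsilon\to0$, then $K,n\to\infty$, and then $H\to\infty$ and $\eta\to0$. This gives the first inequality in (14).

### E. Achievability in (14)

Set
$$\tau=L\varepsilon^2,\qquad w=L^{1/4}\sqrt\tau,\qquad H=2L^{3/4},\qquad j(r)=\max\{1,\lfloor(r/w)^{3/2}\rfloor\}.$$
Note that $j(r)=1$ implies $r\le H\varepsilon$.

*The policy.* It always uses $A_i=a^*(X_{S_i})$ and works in rounds. A round begins with an *anchor* sample at a multiple $t$ of $\tau$. With $x=X_t$, the next anchor is scheduled at $t+j(r(x))\tau$. The round is *far* if $j\ge2$, *regular* if $j=1$ and $x\in U$, and *irregular* otherwise. Far and irregular rounds contain no further samples.

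In a regular round, start at cell time 0 and follow the minimizers in (9) for $v_n(\chi,\bar y,L)$. Use the price $\vartheta$ and the capped delay law $(Y/\varepsilon^2)\wedge\bar y$, and substitute the observed $\tilde B$ for $B$. At the first idle moment at or after cell time $L-3\bar y$, stop this rule and take one *closing* sample. If no packet is long, it is delivered by cell time $L-\bar y$, when the next anchor is due.

If a packet is long, abandon the round on its delivery. Take the next anchor at the first multiple of $\tau$ that is no earlier than both this delivery and the scheduled time. The resulting policy belongs to $\Pi_{\rm AR}$.

*The cost.* Since $j(r)\ge(1+r/w)^{3/2}/5$, Lemma 3 bounds the rate of rounds by $CL^{-1/4}/\varepsilon$. Each round has at most $n+2$ packets. A cost of $C\varepsilon^3$ per round therefore contributes $CL^{-1/4}\varepsilon^2$, and a cost of $o(\varepsilon^3)$ per packet contributes $o(\varepsilon^2)$. This covers the prices of anchors and closing samples. The following five items cover all remaining costs after the first delivery.

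1. *Far rounds.* By Lemma 2(i), the loss from $a^*(x)$ until $\bar y\varepsilon^2$ after the next scheduled anchor is at most $C(j\tau)^6/r^9\le C\tau^{3/2}L^{-9/4}\le C\varepsilon^3$.

2. *Irregular rounds.* The corresponding loss is at most $C\tau^{3/2}$. By (2) and Lemma 1(i), a grid time $t\ge1$ starts such a round with probability at most $CH\varepsilon\eta$. The total contribution is at most $C_L\eta\varepsilon^2$.

3. *Regular rounds.* Compare with the same round run with capped delays. The two agree until some delay exceeds the cap. In the capped round, the decisions up to the delivery of the closing sample agree with those of the uninterrupted cell rule. This is because that rule would send its next packet no earlier, and we may give it the same delay.

   By (15), (19) and the Lipschitz bound in Part A, using $\tilde B$ in place of $B$ costs $o(1)$ over the at most $n+1$ decision stages. The upper bound in (22) applies to the cell samples, since the held action lies in $\{a_1,a_2\}$ outside an event of probability $O(\varepsilon^{10})$. The cell loss, the prices of the cell samples and their long services therefore total at most
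   $$\varepsilon^3\big(s\,v_n(\chi,\bar y,L)+o(1)\big).$$
   Two short intervals remain: from the anchor's delivery to cell time 0, and from the closing delivery to cell time $L$. On them the duration and the age are at most $3\bar y\varepsilon^2$, so they cost at most $C\varepsilon^3$.

4. *Service of long anchors and closing samples.* Since $\delta$ is Lipschitz, the expected loss is at most $\delta(X_{S_i},A_{i-1})\,\mathbb E[Y;\text{long}]+C\,\mathbb E\ell(Y)$. The interval $S_i-S_{i-1}$ either equals $j\tau$ for a far anchor or is at most $Y_{i-1}+\tau$. So Lemma 2(i) bounds the conditional mean of $\delta(X_{S_i},A_{i-1})$, given the history before packet $i-1$, by $O(\varepsilon)$. By (20), this item costs at most $C\varepsilon^3+o(\varepsilon^3)$ per round.

5. *After a long packet.* Apart from time counted in item 1 or in the service of another long packet, its action is held for at most $2\tau$, at ages up to $Y_i+2\tau$. By Lemma 2(i) and (20), this costs at most $C\tau\,\mathbb E[\sqrt Y+\sqrt\tau;\text{long}]=o(\varepsilon^3)$ per packet.

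These bounds and Lemma 1(i) show that the regret is $O(\varepsilon^2)$. Lemma 1(ii) therefore applies along the grid. Bound the main term in item 3 by summing over all grid times, whether or not they are anchors. By (18),
$$\limsup_{\varepsilon\to0}G^{\rm AR}_\varepsilon(\theta)\le\frac1L\int_\Gamma\int_{|\chi|\le CH}s\,v_n(\chi,\bar y,L)\,d\chi\,d\nu+C_L\eta+CL^{-1/4}.$$
Let $n\to\infty$ and $\eta\to0$ to obtain the last inequality in (14).

### F. Passing to the Limit

By (14), $G^{\rm AR}_\varepsilon(\theta)$ and $G^{\rm rt}_\varepsilon(\theta)$ converge to a common limit, and $I_L$ converges to the same number.

Apply this to the special source with $d=1$, $b=0$, $\sigma=1$, $\mathcal A=\{\pm1\}$ and $\mathcal C(x,a)=a\sin(2\pi x)/(4\pi)$, with delay $Y=\varepsilon^2\hat Y$. Here $s=1$, $\nu(\Gamma)=2$ and $m=0$, so $I_L=2\Lambda_L(\theta)$. Thus $\Lambda$ exists and does not depend on $\bar y$. If $\hat Y=0$, the unnormalized optimal cost of this source depends on $(\theta,\varepsilon)$ only through $\theta\varepsilon^3$. This forces $\Lambda(\theta)=\Lambda_0\theta^{2/3}$ with $\Lambda_0=\Lambda(1)$.

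For a general source, $\vartheta$ stays in a compact subset of $(0,\infty)$ and $\Lambda_L$ is nondecreasing. Bounded convergence gives $I_L\to\Psi(\theta)$. Taking $\theta=0$ proves the last assertion of the theorem.

Weak duality gives the lower bound in (10). For the upper bound, put $h_\varepsilon(\varphi)=R_{\rm AR}(\varphi/\varepsilon)/\varepsilon^2$. It is nonincreasing, and it is convex because the seed can select between policies. Hence
$$h_\varepsilon(\varphi)=G^{\rm AR}_\varepsilon(\theta_\varepsilon)-\theta_\varepsilon\varphi\qquad\text{for some }0\le\theta_\varepsilon\le2h_\varepsilon(\varphi/2)/\varphi .$$
By Theorem 1, $\theta_\varepsilon$ is bounded. Consider any subsequence on which $\theta_\varepsilon\to\theta_*$. Since $G^{\rm AR}_\varepsilon$ is nondecreasing, $\limsup h_\varepsilon(\varphi)\le\Psi(\theta)-\theta_*\varphi$ for every $\theta>\theta_*$. Letting $\theta\downarrow\theta_*$ proves (10). ∎

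## Appendix E: Proof of Theorem 4

*Achievability.* Fix $t>0$ with $q=q(t)>0$. After each delivery, act and wait as in (6). Then send a new packet every $t$ time units until one is delivered. The number $N$ of attempts is geometric with mean $1/q$ and is independent of the past.

Lemma 3 bounds the rate of successful samples by $C/\varepsilon$, so the total rate is at most $C/(q\varepsilon)$. A successful sample is used up to age at most $t+Z_i+tN$. The argument for (13) bounds the regret by $C(\varepsilon^3+(t/q)^{3/2})/\varepsilon$. Take $\varepsilon=\max\{C/(fq),\sqrt{t/q}\}$ if this is small, and use the boundedness of $\delta$ otherwise.

*Converse.* Let $\Theta$ be the right side of (11), which we may assume positive. Put $\varepsilon^2=\zeta\Theta/2$ for a small constant $\zeta$. For each $u$ with $q(u)>0$, one of the two terms in (11) is at least $\Theta/2$. Together with right-continuity at zero, this gives
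$$q(u)\le\frac{\sqrt\zeta}{f\varepsilon}+\frac{\zeta u}{\varepsilon^2},\qquad u\ge0. \tag{24}$$

Condition on $\mathcal G_t$, defined as in Appendix D-D. Call a packet *new* if it is sent after $t$. Until a new packet is delivered, the action path and the sending times are $\mathcal G_t$-measurable. The service times available to these packets within $(t,t+2\varepsilon^2]$ sum to at most $2\varepsilon^2$. By (24), the conditional probability of a new delivery in this window is at most
$$\frac{\sqrt\zeta}{f\varepsilon}\,\mathbb E[\text{number of packets sent in the window}\mid\mathcal G_t]+2\zeta ,$$
where the first term is absent if $f=\infty$.

Apply (12) to the action path that is followed when no new packet is delivered. On the event in (12), either a new packet is delivered or the true loss in the window is at least $c_3\varepsilon^3$. Averaging over $t$ gives
$$(c_2-2\zeta)\,c\varepsilon\le CR(\pi)/\varepsilon+2\sqrt\zeta\,\varepsilon .$$
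For small $\zeta$, this bounds $R(\pi)$ below by a constant times $\Theta$. ∎
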